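# Minimax Estimation of the Price Drift in a Non-Autonomous Fractional Stochastic Volatility Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the periodic drift $b$ of a price observed over $N$ periods, when the volatility is a geometric fractional Brownian motion of Hurst parameter $H$ with a periodic drift of its own. If the log-volatility has no linear trend, the minimax mean integrated squared error over a Sobolev ball is asymptotic to a constant times $N^{H-1}$, whatever the regularity. The same holds over a set of two functions. More generally, the minimax risk over every bounded subset of $\mathbb L^2$ is determined, up to constants, by a majorizing measure integral involving an iterated logarithm. This gives a necessary and sufficient condition for the rate $N^{H-1}$. On logarithmic ellipsoids the rate has an elbow, and a single projection estimator is rate optimal on both sides of it. Volatilities with a trend are also considered.

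## 1 Introduction

Drift functions can be estimated from $N$ independent paths at the rates familiar from nonparametric regression (see Comte and Genon-Catalot [5]). Marie [11] established such risk bounds in the model $dZ_t=J_0(t)d\langle M\rangle_t+dM_t$ with $\langle M\rangle$ deterministic, and gave two financial applications, both obtained by cutting one long path into $N$ periods. In the first one, the volatility is constant and the periodic drift of the price is estimated, at the rate $N^{-2\beta/(2\beta+1)}$ for regularity $\beta$. In the second one, the volatility is driven by a fractional Brownian motion, and only the drift of the *volatility* is estimated. This paper asks how well the drift of the *price* can be estimated in the second model.

With the period as the unit of time, the model is
$$dS_t=S_t(b(t)dt+\sigma_tdW_t),\qquad d\sigma_t=\sigma_t(\rho_0(t)dt+\upsilon dB_t).$$
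Here $S_0,\sigma_0,\upsilon$ are positive constants, $W$ is a Brownian motion, and $B$ is an independent fractional Brownian motion of Hurst parameter $H$. The functions $b$ and $\rho_0$ are $1$-periodic, $b\in\mathbb L^2:=\mathbb L^2([0,1],dt)$, and $\rho_0$ is continuous. Thus
$$\sigma_t=\exp(at+p(t)+\upsilon B_t),\qquad a:=\int_0^1\rho_0(t)dt-\frac{\upsilon^2}2\mathbf 1_{H=1/2},$$
with $p$ continuous and $1$-periodic. This formula is taken as the definition of $\sigma$ when $H<1/2$, so that every $H\in(0,1)$ is allowed. The pair $(S,\sigma)$ is observed on $[0,N]$, and the object of study is
$$R_N(\Theta):=\inf_{\widehat b}\sup_{b\in\Theta}\mathbb E_b\|\widehat b-b\|^2,\qquad\Theta\subset\mathbb L^2.$$

The main case is $a=0$, the only one in which the volatility neither explodes nor vanishes exponentially fast. Put $\gamma:=(1-H)/H$.

- Theorem 6 gives the order of $R_N(\Theta)$ for every set $\Theta$ of diameter $D\in(0,\infty)$. This order is at least $N^{H-1}$. It equals $N^{H-1}$ if and only if some probability measure $\mu$ on $\mathbb L^2$ satisfies
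$$\sup_{b\in\Theta}\int_0^D\varepsilon\left[\log\left(e+\log\frac1{\mu(\mathbb B(b,\varepsilon))}\right)\right]^\gamma d\varepsilon<\infty.$$
- Under a slightly stronger entropy condition, Theorem 7 shows that $N^{1-H}R_N(\Theta)$ converges, and identifies the limit.
- On ellipsoids of logarithmic regularity $s$, the rate is $N^{-\min(1-H,\,2sH)}$, with a sharp adaptive constant when $2s<\gamma$ (Proposition 8).

Earlier work on the drift of a price with stochastic volatility includes Bel Hadj Khlifa et al. [3], on strong consistency for a scalar parameter. The results closest to ours are probabilistic. Molchan [12] proved that
$$\mathfrak p(\tau):=\mathbb P(B\geq-1\text{ on }[0,\tau])=\tau^{H-1+o(1)},\tag{1}$$
and that the mean of $(\int_0^\tau e^{B_t}dt)^{-1}$ is asymptotic to a multiple of $\tau^{H-1}$. Oshanin et al. [16] found that all negative moments of such functionals share this exponent, and Aurzada and Baumgarten [1] proved it up to logarithmic factors. This is the mechanism that makes the regularity irrelevant here. The exact asymptotics of $\mathfrak p$ were obtained recently, by Mönch [13] for $H<1/2$, and in [17] with a power-law remainder.

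In our problem the Fisher information is a random *function* of the time of day. We need sharp bounds on its extrema at all scales, and a limit for its distribution. The persistence estimate behind these facts (Proposition 3) is proved from (1), because it is needed uniformly over moving boundaries and soft potentials. It is only a tool, and its constant-boundary case belongs to [13, 17]. To our knowledge, the statistical results are new, even for $H=1/2$.

Section 2 reduces the problem to the martingale driven model. Section 3 studies the information, Section 4 contains the main theorems, and Section 5 gives two applications.

**Notations:**

- $\|\cdot\|$ is the norm of $\mathbb L^2$, and $\mathbb B(b,\varepsilon)$ is a closed ball.
- $\Theta\subset\mathbb L^2$ has diameter $D\in(0,\infty)$, closed convex hull $\overline\Theta$, and covering numbers $\mathcal N(\varepsilon)$.
- $\mathcal C$ is the set of continuous functions from $[0,1]$ to $\mathbb R_+$, with the uniform distance.
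- $\mathcal H$ is the Cameron–Martin space of $(B_t)_{t\geq0}$, and $B^*:=\max_{[0,1]}B$.
- $\kappa:=H^2$, so that $2H-1<\kappa<H$.
- $q_N(x):=N^{H-1}(x\wedge N^H)^\gamma$ for $x\in[1,\infty]$.
- $c,C$ are positive constants that may change from line to line. They may depend on the model, on $D$, and on the parameter $K$ of Subsection 3.1. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 2 Reduction to a martingale driven model

### 2.1 The auxiliary model

For $t\in[0,1]$, set
$$I_N(t):=\sum_{k=0}^{N-1}\sigma_{k+t}^{-2},\qquad Z_t:=\sum_{k=0}^{N-1}\int_k^{k+t}\frac{dS_u}{\sigma_u^2S_u},$$
and write $\underline I_N:=\min I_N$ and $\overline I_N:=\max I_N$. Conditionally on $\sigma$,
$$Z_t=\int_0^tb(u)d\langle M\rangle_u+M_t,\qquad d\langle M\rangle_t=I(t)dt,\tag{2}$$
where $M$ is a Gaussian martingale and $I=I_N$. This is the model of [11]. The likelihood ratio with respect to $b=0$ is $\exp(\int b\,dZ-\frac12\int b^2I_N)$, so $(I_N,Z)$ is sufficient. The law of $I_N$ does not depend on $b$.

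For $I\in\mathcal C$ and a finitely supported prior $\pi$ on $\Theta$, let $r_\pi(I)\in[0,D^2]$ be the Bayes risk in Model (2).

**Lemma 1.** *The map $r_\pi$ is nonincreasing, and $|r_\pi(I)-r_\pi(I')|\leq D^3\|I-I'\|_\infty^{1/2}$. Moreover,*
$$R_N(\Theta)=\sup_\pi\mathbb E[r_\pi(I_N)].$$

*Proof.* Given independent observations of (2) with informations $I$ and $J$, their sum is sufficient and follows (2) with information $I+J$. Hence $r_\pi(I+J)\leq r_\pi(I)$. By Pinsker's inequality, replacing the second observation by a simulation under a fixed $b_0\in\Theta$ changes its law by at most $D\|J\|_\infty^{1/2}/2$ in total variation. So $r_\pi(I)\leq r_\pi(I+J)+D^3\|J\|_\infty^{1/2}$. Comparing both $I$ and $I'$ with $I\vee I'$ gives the Hölder bound.

The $\overline\Theta$-valued estimators form a weakly compact convex subset of $\mathbb L^2(\mathbb P_0;\mathbb L^2)$. On this set each risk is convex and norm continuous, hence weakly lower semicontinuous. The last assertion follows from the Kneser–Fan minimax theorem [6]. ∎

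### 2.2 A tempered Bayes estimator

The next bound is the usual one for fractional posteriors (see Zhang [19]).

**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb L^2$, and assume that $n:=\min I>0$. In Model (2), there is an estimator $\widehat b_\mu$ such that, for every $b\in\Theta$,*
$$\mathbb E_b\|\widehat b_\mu-b\|^2\leq D^2\wedge\inf_{\varepsilon>0}\left\{2\varepsilon^2+\frac8n\log\frac1{\mu(\mathbb B(b,\varepsilon))}\right\}.$$

*Proof.* Take a jointly measurable version of
$$\mathcal L(f):=\exp\left(\frac n2\int_0^1\frac fI\,dZ-\frac n4\|f\|^2\right).$$
Let $\widehat\mu$ be the probability measure proportional to $\mathcal L\,d\mu$, and let $\widehat b_\mu$ be the projection of its mean on $\overline\Theta$. By Jensen's inequality,
$$\frac n8\int\|f-b\|^2d\widehat\mu\leq\log\int e^{n\|f-b\|^2/8}\frac{\mathcal L(f)}{\mathcal L(b)}d\mu-\log\int\frac{\mathcal L(f)}{\mathcal L(b)}d\mu.$$
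The variable $\log(\mathcal L(f)/\mathcal L(b))$ is Gaussian, with mean $-n\|f-b\|^2/4$ and variance at most $n\|f-b\|^2/4$. So the first term has nonpositive expectation. In the second term, restrict the integral to $\mathbb B(b,\varepsilon)$ and apply Jensen's inequality again. Its expectation is then at most $n\varepsilon^2/4-\log\mu(\mathbb B(b,\varepsilon))$. ∎

## 3 Small values of the information

### 3.1 A uniform persistence estimate

Let $K\geq1$. A *$K$-wall* is a family $\Phi=(\Phi_\tau)_{\tau>0}$ of functionals of a continuous path $x$, of one of two types:

- *hard:* $\Phi_\tau(x)=\mathbf 1\{x\geq f\text{ on }[0,\tau]\}$, where $|f(t)|\leq K(1+t)^\kappa$ for all $t$, and $f\leq-1/K$ on $[0,1/K]$;
- *soft:* $\Phi_\tau(x)=\exp(-\int_0^\tau g(t)e^{-2\upsilon x(t)}dt)$, where $g$ is measurable and $1/K\leq g\leq K$.

**Proposition 3.** *There is $\eta>0$, depending only on $H$, such that every $K$-wall satisfies*
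$$\mathbb E[\Phi_\tau(B)]=\mathfrak c(\Phi)\,\tau^{H-1}(1+O(\tau^{-\eta}))\quad\text{as }\tau\to\infty,$$
*with $0<\mathfrak c(\Phi)<\infty$. For each $K$, the remainder is uniform over $K$-walls.*

The following lemma shows that shifts of the path at very different time scales hardly interact. Its proof combines the coupling of Langevin dynamics of Funaki and Spohn [7] with conjugation by a weight, as in Helffer and Sjöstrand [8].

**Lemma 4.** *If $h(t)=t^H\chi(\log t)$ with $\chi,\chi''\in\mathbb L^2(\mathbb R)$, then*
$$\|h\|_{\mathcal H}\leq C(\|\chi\|_{\mathbb L^2(\mathbb R)}+\|\chi''\|_{\mathbb L^2(\mathbb R)}).\tag{3}$$
*Moreover, there is $\alpha\in(0,H)$, depending only on $H$, with the following property. For every wall, every $\tau$, and all nonnegative $u,v\in C_c^\infty((0,\infty))$, the map $F_\tau(h):=\log\mathbb E[\Phi_\tau(B+h)]$ satisfies*
$$|F_\tau(u+v)-F_\tau(u)-F_\tau(v)+F_\tau(0)|\leq6\|t^\alpha u\|_{\mathcal H}\|t^{-\alpha}v\|_{\mathcal H}.\tag{4}$$

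*Proof.* **Step 1.** The stationary process $e^{-Hx}B_{e^x}$ has covariance $\cosh(Hx)-\frac12|2\sinh(x/2)|^{2H}$. By the beta integral and the reflection formula, its Fourier transform is
$$\mathfrak s(\omega)=\pi^{-1}\Gamma(2H+1)\sin(\pi H)\cosh(\pi\omega)\Gamma(-H+i\omega)\Gamma(-H-i\omega)$$
(see also [15]). This function is holomorphic and has no zero in the strip $|\mathrm{Im}\,\omega|<H\wedge(1-H)$. By Stirling's formula, $\mathfrak s(\omega)\asymp(1+|\omega|)^{-1-2H}$ on $\mathbb R$, and $\mathfrak s'/\mathfrak s$ is bounded on every narrower strip. So we can fix $\alpha\in(0,H\wedge(1-H))$ such that
$$|\mathfrak s(\omega+i\alpha)-\mathfrak s(\omega)|\leq\mathfrak s(\omega)/3,\qquad\omega\in\mathbb R.$$

Take $0<t_1<\dots<t_d$. Let $\Sigma$ be the covariance matrix of $(B_{t_j})_j$, and put $A:=\mathrm{diag}(t_j^\alpha)$ and $|x|_\Sigma^2:=x^*\Sigma^{-1}x$. With $\widetilde x(\omega):=\sum_jx_jt_j^{H+i\omega}$, Fourier inversion gives
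$$x^*\Sigma y=\frac1{2\pi}\int\widetilde x\,\overline{\widetilde y}\,\mathfrak s(\omega)d\omega,\qquad x^*A\Sigma A^{-1}y=\frac1{2\pi}\int\widetilde x\,\overline{\widetilde y}\,\mathfrak s(\omega+i\alpha)d\omega.$$
Since $\sum_jx_jh(t_j)=(2\pi)^{-1}\int\widehat\chi\,\widetilde x$, the Cauchy–Schwarz inequality yields $\|h\|_{\mathcal H}^2\leq(2\pi)^{-1}\int|\widehat\chi|^2/\mathfrak s$. This proves (3).

The same inequality shows that $\Sigma^{-1/2}A\Sigma A^{-1}\Sigma^{-1/2}$ is within $1/3$ of the identity in operator norm. Its inverse is then within $1/2$ of the identity. Therefore $Q:=A\Sigma^{-1}A^{-1}$ satisfies
$$x^*Qx\geq\tfrac12|x|_\Sigma^2,\qquad|x^*Qy|\leq\tfrac32|x|_\Sigma|y|_\Sigma.\tag{5}$$

**Step 2.** By discretization, Moreau regularization and dominated convergence, it suffices to prove (4) when $\Phi_\tau(x)$ is replaced by $e^{-V(x(t_1),\dots,x(t_d))}$. Here $V(y)=\sum_jV_j(y_j)$, and each $V_j$ is nonnegative and convex with a Lipschitz derivative. Identify functions with their restrictions to the $t_j$'s, and note that $|h|_\Sigma\leq\|h\|_{\mathcal H}$.

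Let $m(h)$ be the mean of the probability density proportional to $\exp(-\frac12|y-h|_\Sigma^2-V(y))$. Then $\nabla F_\tau(h)=\Sigma^{-1}(m(h)-h)$. This density is invariant for the equation
$$dY_s=-[\Sigma^{-1}(Y_s-h)+\nabla V(Y_s)]ds+\sqrt2\,d\mathbf W_s,$$
where $\mathbf W$ is a $d$-dimensional Brownian motion. Let $Y'$ solve the equation with $h+u$ in place of $h$ and the same $\mathbf W$. Start each process from its invariant law, and put $\Delta:=A(Y'-Y)$. Since $A$ is diagonal and each $V_j'$ is nondecreasing, (5) gives
$$\frac12\frac d{ds}\Delta^*\Delta\leq-\Delta^*Q\Delta+\Delta^*QAu\leq-\frac14|\Delta|_\Sigma^2+\frac94|Au|_\Sigma^2.$$
Take expectations and average over a time interval of length tending to infinity. As $\mathbb E[\Delta_s]=A(m(h+u)-m(h))$ for every $s$, Jensen's inequality gives $|A(m(h+u)-m(h))|_\Sigma\leq3|Au|_\Sigma$. By (5) again,
$$|v^*(\nabla F_\tau(h+u)-\nabla F_\tau(h))|=|(A^{-1}v)^*QA(m(h+u)-m(h)-u)|\leq6|A^{-1}v|_\Sigma|Au|_\Sigma.$$
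Integrating over $h=\theta v$, $\theta\in[0,1]$, proves (4). ∎

We also use the following consequence of the Cameron–Martin formula and Hölder's inequality (compare Aurzada and Dereich [2]). For every measurable set $E$ with $\mathbb P(B\in E)>0$,
$$h\longmapsto\sqrt{-2\log\mathbb P(B+h\in E)}\quad\text{is 1-Lipschitz on }\mathcal H.\tag{6}$$

*Proof of Proposition 3.* Let $\tau$ be large and $\tau'\in[\tau,2\tau]$. All estimates below are uniform over $\tau'$ and over $K$-walls. There are four steps.

**Step 1.** Every $K$-wall is at least $c$ on the paths that stay above $-1/K$ on $[0,1/K]$ and above $K(1+t)^\kappa$ afterwards. The covariance of $B$ is nonnegative. So Slepian's inequality bounds the probability of this constraint from below by the product of its probabilities on $[0,1]$ and on the intervals $[2^j,2^{j+1}]$. The first factor is positive. By self-similarity, the others are at least $\mathbb P(B_t\geq2Kt^H\text{ on }[1,2])>0$. Thus
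$$\mathbb E[\Phi_{\tau'}(B+h)]\geq\tau^{-C}\quad\text{for every }h\geq0.\tag{7}$$

Put $L:=\tau^{\alpha/5}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define
$$u(t):=L^2\psi(Lt)\psi(L/t),\quad v(t):=L\tau^H\psi(t/\tau)\psi(2\tau/t),\quad w(t):=t^\kappa\psi(t/L).$$
By (3),
$$\|t^\alpha u\|_{\mathcal H}\leq CL^3,\qquad\|t^{-\alpha}v\|_{\mathcal H}\leq CL^{-4},\qquad\|w\|_{\mathcal H}\leq CL^{\kappa-H}.$$
Let $G$ be the event on which:

- $|B|\leq1/K$ on $[0,1/L]$, $|B|\leq L$ on $[0,L]$, and $|B|\leq L\tau^H/2$ on $[0,2\tau]$;
- $|B_t-B_s|\leq1$ whenever $s,t\leq2\tau$ and $|t-s|\leq1/\tau$.

By scaling and the Gaussian tail of $\max_{[0,1]}|B|$, the probability $\mathbb P(G^c)$ is *negligible*, meaning smaller than every power of $1/\tau$.

**Step 2.** Let $h\in\{v,u+v\}$. On $G$, we have $B+h\geq L\tau^H/2$ on $[\tau,2\tau]$. Together with (7), this gives $F_{\tau'}(h)=F_\tau(h)+O(1/L)$. Applying (4) at times $\tau$ and $\tau'$, we obtain
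$$F_{\tau'}(0)-F_\tau(0)=F_{\tau'}(u)-F_\tau(u)+O(1/L).\tag{8}$$

**Step 3.** Set $P_{\tau'}(z):=\mathbb P(B+u\geq zw\text{ on }[L,\tau'])$. This quantity does not depend on $\Phi$.

On $G$, we have $B+u\geq-1/K$ on $[0,1/L]$ and $B+u\geq L^2-L$ on $[1/L,L]$. So the interval $[0,L]$ contributes a factor $1-O(1/L)$ to $\Phi_{\tau'}(B+u)$. The same is true of $[L,\tau']$ if $B+u\geq2Kw$ there.

Suppose instead that $B+u<-2Kw$ at some point of $[L,\tau']$. Then a hard wall vanishes. A soft wall is negligible on $G$: since $|u'|\leq CL$ on $[L,\infty)$, we have $B+u\leq2-2L^\kappa$ on an interval of length $1/\tau$. Hence, up to negligible additive terms,
$$(1-C/L)P_{\tau'}(2K)\leq\mathbb E[\Phi_{\tau'}(B+u)]\leq P_{\tau'}(-2K).$$
By (7), $P_{\tau'}(-2K)\geq\tau^{-C}$. Then (6) gives
$$\log P_{\tau'}(\pm2K)=\log P_{\tau'}(0)+O(L^{\kappa-H}\sqrt{\log\tau}).$$
With $\eta:=\alpha(H-\kappa)/10$, Equality (8) becomes
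$$F_{\tau'}(0)-F_\tau(0)=\log\frac{P_{\tau'}(0)}{P_\tau(0)}+O(\tau^{-\eta}).$$

**Step 4.** The main term is the same for all $K$-walls. Summing over dyadic scales shows that, for any two of them, $\log(\mathbb E[\Phi_\tau(B)]/\mathbb E[\Phi'_\tau(B)])$ converges with a uniform remainder $O(\tau^{-\eta})$.

It remains to treat one wall. Apply this result to the constant boundaries $-\lambda^{-H}$ and $-1$, with $\lambda\in[1,2]$. By self-similarity,
$$\log\mathfrak p(\lambda\tau)-\log\mathfrak p(\tau)=d_\lambda+O(\tau^{-\eta})$$
for some number $d_\lambda$, uniformly in $\lambda$. Along $\tau=\lambda^n$, (1) forces $d_\lambda=(H-1)\log\lambda$. So the oscillation of $\log(t^{1-H}\mathfrak p(t))$ on $[\tau,2\tau]$ is $O(\tau^{-\eta})$, and another dyadic summation concludes. ∎

In particular, rescaling the boundaries $-1\pm t^\kappa$ gives, for either sign,
$$\mathbb P(B_t\geq-x\pm x^{1-H}t^\kappa\text{ for all }t\leq N)\asymp q_N(x),\qquad x\geq1,\ N\geq1.\tag{9}$$

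### 3.2 The information function

**Proposition 5.** *Assume that $a=0$.*

1. *There is $x_0\geq1$ such that, for all $N\geq1$,*
$$\mathbb P(\underline I_N\leq e^x)\leq Cq_N(x)\ \ (x\geq1),\qquad\mathbb P(\overline I_N\leq e^x)\geq cq_N(x)\ \ (x\geq x_0).$$
2. *For all $x\geq1$ and $\delta>0$, there is a compact set $\mathcal K\subset\mathcal C$ such that $\mathbb P(\underline I_N\leq e^x,\ I_N\notin\mathcal K)\leq\delta N^{H-1}$ for all $N$.*
3. *There is a nonzero measure $\Lambda$ on $\mathcal C$ such that, weakly as finite measures,*
$$N^{1-H}e^{-\int_0^1I}\,\mathbb P(I_N\in dI)\longrightarrow e^{-\int_0^1I}\,\Lambda(dI).$$
4. *Both $N^{-H}\log\underline I_N$ and $N^{-H}\log\overline I_N$ converge in distribution to $2\upsilon B^*$.*

*Proof.* **Step 1.** The minimum $\underline I_N$ controls $B$ at only one instant per period, so we first bound the oscillations of $B$. Let $U$ be the supremum of
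$$2^{lH/2}(1+k)^{-\kappa/2}|B_{t'}-B_t|$$
over integers $k,l\geq0$ and dyadic intervals $[t,t']\subset[k,k+1]$ of length $2^{-l}$. It is almost surely finite by a union bound. By chaining,
$$|B_{k+t}-B_{k+s}|\leq CU(1+k)^{\kappa/2}|t-s|^{H/2},\qquad s,t\in[0,1].\tag{10}$$
So $\log\underline I_N$ and $\log\overline I_N$ differ from $2\upsilon\max_{[0,N]}(-B)$ by at most $C(UN^{\kappa/2}+\log(2N))$. This proves Assertion 4.

For $y\geq1$, let $E_N(y):=\{B_t\geq-y(1+t)^\kappa\text{ for all }t\leq N\}$. By (9) with $x=y^{1/(1-H)}$,
$$\mathbb P(E_N(y))\leq Cy^{1/H}N^{H-1}.$$
Let $\xi=\pm(B_{s'}-B_s)/(s'-s)^H$ with $0<s'-s\leq1$. The covariance formula shows that $|\mathbb E[\xi B_t]|$ is at most $1$ if $H\leq1/2$, and at most $2t^{2H-1}$ if $H>1/2$. In both cases it is at most $2(1+t)^\kappa$. For $\zeta>0$, the Cameron–Martin formula therefore gives
$$\mathbb P(E_N(y),\ \xi\geq\zeta)\leq e^{-\zeta^2}\mathbb E[e^{\zeta\xi}\mathbf 1_{E_N(y)}]\leq e^{-\zeta^2/2}\,\mathbb P(E_N(y+2\zeta)).$$
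Summing over dyadic intervals, with $\zeta=z2^{lH/2}(1+k)^{\kappa/2}$, we get
$$\mathbb P(E_N(y),\ U>z)\leq Cy^{1/H}e^{-z^2/4}N^{H-1},\qquad y,z\geq1.\tag{11}$$

**Step 2.** If $\underline I_N\leq e^x$ with $x\geq1$, there is $t_0\in[0,1]$ such that $B_{k+t_0}\geq-Cx$ for every $k<N$. By (10),
$$B_t\geq-Cx-CU(1+t)^\kappa,\qquad t\leq N.\tag{12}$$
Split according to $2^iz<U\leq2^{i+1}z$, $i\geq0$, and use (11). This gives
$$\mathbb P(\underline I_N\leq e^x,\ U>z)\leq Cx^{1/H}e^{-z^2/8}N^{H-1},\qquad z\geq1.\tag{13}$$
For $z=x^{1-H}$, the right-hand side is at most $CN^{H-1}\leq Cq_N(x)$. On $\{U\leq x^{1-H}\}$, Inequality (12) implies the event in (9), with the minus sign and with $Cx$ in place of $x$. The upper bound in Assertion 1 follows.

For the lower bound, note that $B_t\geq-y+t^\kappa$ on $[0,N]$ implies $\overline I_N\leq Ce^{2\upsilon y}$, and use (9) with the plus sign.

**Step 3.** Fix $x$ and $\delta$. By (12) and (13), there are $y,z\geq1$ such that $\{\underline I_N\leq e^x\}$ is contained in $E_N(y)\cap\{U\leq z\}$, up to an event of probability at most $\delta N^{H-1}/2$.

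Let $f(t):=-y(1+t)^\kappa$. Let $f_n$ equal $f$ on $[0,n]$ and $(1+t)^\kappa$ on $(n,\infty)$. These boundaries define $y$-walls that coincide up to time $n$. By the uniformity in Proposition 3, the ratio of their constants is $1+O(n^{-\eta})$. So, for $n$ large enough and all $N$,
$$\mathbb P(E_N(y))-\mathbb P(B\geq f_n\text{ on }[0,N])\leq\delta N^{H-1}/2.$$
If $B\geq f_n$ on $[0,N]$ and $U\leq z$, then by (10) the $H/2$-Hölder norm of $e^{2p}I_N$ is at most
$$Cz\sum_{k\geq0}(1+k)^{\kappa/2}\sup_{[k,k+1]}e^{-2\upsilon f_n}<\infty.$$
Assertion 2 follows from the Arzelà–Ascoli theorem.

**Step 4.** Let $\nu_N$ be the measure on the left in Assertion 3. For integer $x\geq1$, Assertion 1 gives
$$\nu_N(\min I>e^x)\leq C\sum_{j\geq x}(j+1)^\gamma e^{-e^j}.$$
With Assertion 2, this shows that $(\nu_N)$ is tight. For $g\in\mathcal C$, the integral $\int e^{-\int gI}\nu_N(dI)$ equals $N^{1-H}\mathbb E[\Phi_N(B)]$, where $\Phi$ is the soft wall whose weight is the periodic extension of $(1+g)e^{-2p}$. It converges to a positive number by Proposition 3. These Laplace functionals determine finite measures on $\mathcal C$, which proves Assertion 3. ∎

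## 4 Minimax risk bounds

Throughout this section, $a=0$. For a probability measure $\mu$ on $\mathbb L^2$ and $x\in[1,\infty]$, define
$$\ell_\mu(b,\varepsilon):=\log\left(e+\log\frac1{\mu(\mathbb B(b,\varepsilon))}\right),\qquad\mathcal G(\Theta,x):=\inf_\mu\sup_{b\in\Theta}\int_0^D\varepsilon\,(\ell_\mu(b,\varepsilon)\wedge x)^\gamma d\varepsilon.$$
This functional is modelled on the majorizing measures of Fernique and Talagrand [18]. In the usual theory, the risk is determined by the entropy at one scale. Here the noise level is random, and all scales contribute.

**Theorem 6.** *For every $\Theta$ of diameter $D\in(0,\infty)$ and every $N\geq1$,*
$$c\,N^{H-1}\mathcal G(\Theta,N^H)\leq R_N(\Theta)\leq C\,N^{H-1}\mathcal G(\Theta,N^H),$$
*where $c$ and $C$ depend on $\Theta$ only through $D$. In particular, $R_N(\Theta)\geq cN^{H-1}$. Moreover, $R_N(\Theta)=O(N^{H-1})$ if and only if $\mathcal G(\Theta,\infty)<\infty$.*

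*Proof.* **Step 1.** Apply the estimator of Lemma 2 with $I=I_N$. Let $\mathcal R\leq D^2$ be its conditional risk at $b\in\Theta$ given $\sigma$. If $\mathcal R>10\varepsilon^2$, then $\underline I_N<-\varepsilon^{-2}\log\mu(\mathbb B(b,\varepsilon))$. So, by Proposition 5.1,
$$\mathbb E[\mathcal R]=\int_0^D20\varepsilon\,\mathbb P(\mathcal R>10\varepsilon^2)d\varepsilon\leq C\int_0^D\varepsilon\,q_N\big(\ell_\mu(b,\varepsilon)+2\log_+(1/\varepsilon)\big)d\varepsilon.$$
The term $\log_+(1/\varepsilon)$ contributes at most $CN^{H-1}$. It can be absorbed because $\mathcal G\geq D^2/2$. This proves the upper bound.

**Step 2.** Let $\pi$ be uniform on two points of $\Theta$ at distance at least $D/2$. By Lemma 1 and Proposition 5.1,
$$R_N(\Theta)\geq r_\pi(e^{x_0})\,\mathbb P(\overline I_N\leq e^{x_0})\geq cN^{H-1}.\tag{14}$$

Now let $\widehat b$ be any estimator. We build $\mu$ from its law under one reference parameter, as in the fractional covering bounds of Chen et al. [4], but at all noise levels at once. Fix $b_0\in\Theta$. For $j\geq1$, put $A_j:=\{\overline I_N\leq e^{x_0+j}\}$, and let
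$$\mu:=\sum_{j\geq1}2^{-j}\,\mathbb P_{b_0}(\widehat b\in\cdot\mid A_j).$$
For $b\in\Theta$, the Kullback–Leibler divergence of $\mathbb P_b(\cdot\mid A_j)$ from $\mathbb P_{b_0}(\cdot\mid A_j)$ is at most $D^2e^{x_0+j}/2$. Suppose that $\mathbb P_b(\|\widehat b-b\|\leq\varepsilon\mid A_j)\geq1/2$. The data processing inequality then gives
$$-\log\mu(\mathbb B(b,\varepsilon))\leq D^2e^{x_0+j}+(j+2)\log2,$$
and hence $\ell_\mu(b,\varepsilon)\leq j+C_0$, with $C_0$ depending only on $D$ and $x_0$.

Consequently, for every integer $j$ with $1\leq j<\ell_\mu(b,\varepsilon)-C_0$,
$$\mathbb P_b(\|\widehat b-b\|>\varepsilon)\geq\mathbb P(A_j)/2\geq cq_N(j).$$
Whether or not such an integer exists, it follows that
$$q_N(\ell_\mu(b,\varepsilon))\leq C\,[\mathbb P_b(\|\widehat b-b\|>\varepsilon)+N^{H-1}].$$
Multiply by $\varepsilon$, integrate over $[0,D]$, and take the supremum over $b$ and the infimum over $\widehat b$. This gives $N^{H-1}\mathcal G(\Theta,N^H)\leq C(R_N(\Theta)+N^{H-1})$, and (14) completes the lower bound.

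**Step 3.** It remains to show that $\sup_N\mathcal G(\Theta,N^H)<\infty$ implies $\mathcal G(\Theta,\infty)<\infty$. Choose measures $\mu_N$ whose integrals are bounded by a constant $C_1$, uniformly in $N$ and $b$. Since $\ell_{\mu_N}(b,\cdot)$ is nonincreasing,
$$\varepsilon^2(\ell_{\mu_N}(b,\varepsilon)\wedge N^H)^\gamma\leq2C_1,\qquad 0<\varepsilon\leq D.$$
For fixed $\varepsilon$ and large $N$, the masses $\mu_N(\mathbb B(b,\varepsilon))$ are thus bounded below uniformly in $b\in\Theta$. So $\Theta$ is totally bounded and $\overline\Theta$ is compact. Projecting $\mu_N$ on $\overline\Theta$ does not decrease these masses. Along a subsequence, the projected measures converge weakly to some $\mu$. The balls are closed, so $\ell_\mu\leq\liminf\ell_{\mu_N}$, and Fatou's lemma concludes. ∎

The next theorem gives the exact asymptotics. The limit problem is Model (2) with its information distributed according to the $\sigma$-finite measure $\Lambda$ of Proposition 5.

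**Theorem 7.** *If*
$$\int_0^D\varepsilon\,[\log(e+\log\mathcal N(\varepsilon))]^\gamma d\varepsilon<\infty,\tag{15}$$
*then*
$$\lim_{N\to\infty}N^{1-H}R_N(\Theta)=\sup_\pi\int_{\mathcal C}r_\pi(I)\,\Lambda(dI)\in(0,\infty).$$

*Proof.* Let $\chi_y(I):=1\wedge(y+1-\max I)_+$. By Lemma 1, the functions $r_\pi\chi_ye^{\int I}$, indexed by $\pi$, are uniformly bounded and equicontinuous. Weak convergence is uniform over such families, by tightness and the Arzelà–Ascoli theorem. So Proposition 5.3 gives
$$\sup_\pi\left|N^{1-H}\mathbb E[(r_\pi\chi_y)(I_N)]-\int r_\pi\chi_y\,d\Lambda\right|\xrightarrow[N\to\infty]{}0.\tag{16}$$

Put $\ell(\varepsilon):=\log(e+\log\mathcal N(\varepsilon))+2\log_+(1/\varepsilon)$. Lemma 2, with $\mu$ uniform on a minimal $\varepsilon$-net, shows that $r_\pi(I_N)>10\varepsilon^2$ implies $\underline I_N\leq e^{\ell(\varepsilon)}$. Hence, for all $\pi$ and $N$,
$$N^{1-H}\mathbb E[(r_\pi(1-\chi_y))(I_N)]\leq\delta(y):=\int_0^D20\varepsilon\sup_nn^{1-H}\mathbb P(\underline I_n\leq e^{\ell(\varepsilon)},\ \overline I_n>y)\,d\varepsilon.$$
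The integrand is at most $C\varepsilon\ell(\varepsilon)^\gamma$ by Proposition 5.1, and it tends to $0$ as $y\to\infty$ by Proposition 5.2. So $\delta(y)\to0$ by (15) and dominated convergence.

By Lemma 1 and (16), the lower and upper limits of $N^{1-H}R_N(\Theta)$ lie between the finite number $\sup_\pi\int r_\pi\chi_y\,d\Lambda$ and this number plus $\delta(y)$. Let $y\to\infty$ and use monotone convergence. The limit is positive by (14). ∎

Condition (15) holds for finite sets and for Sobolev balls of any regularity $\beta>0$. So, up to a constant, estimating $b$ in such a ball is no harder than choosing between two given drifts. Compared with constant volatility, the rate is slower when $H>1/(2\beta+1)$ and faster when $H<1/(2\beta+1)$.

These statements concern the mean error. By Lemma 2 and Proposition 5.4, the typical error on a Sobolev ball is exponentially small in $N^H$. The mean is governed by the paths on which the information stays bounded, and these have probability of order $N^{H-1}$.

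## 5 Applications

### 5.1 Example 1: a projection estimator on logarithmic ellipsoids

Let $(\varphi_j)_{j\geq1}$ be any orthonormal basis of $\mathbb L^2$. For $s>0$, consider
$$\Theta_s:=\Big\{\sum_j\theta_j\varphi_j:\ \sum_j(1+\log j)^{2s}\theta_j^2\leq1\Big\},$$
and define
$$\widehat b_N:=\sum_{j=1}^{\widehat m}\left(\int_0^1\frac{\varphi_j}{I_N}dZ\right)\varphi_j,\qquad\widehat m:=\Big\lfloor\underline I_N\exp\Big(-\sqrt{\log_+\underline I_N}\Big)\Big\rfloor.$$
This estimator requires no knowledge of $s$, $H$, $\upsilon$ or $\rho_0$, and has no constant to calibrate.

**Proposition 8.** *Assume that $a=0$.*

1. *If $2s\geq\gamma$, then $R_N(\Theta_s)$ and the maximal risk of $\widehat b_N$ on $\Theta_s$ are both of order $N^{H-1}$. If $2s>\gamma$, Theorem 7 applies to $\Theta_s$.*
2. *If $2s<\gamma$, both quantities are asymptotic to*
$$N^{-2sH}\sup_{y>0}\,y^{-2s}\,\mathbb P(2\upsilon B^*\leq y).$$

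*Proof.* Given $\sigma$, each estimated coefficient is unbiased and has variance at most $1/\underline I_N$. By Proposition 5.1,
$$\mathbb E[\widehat m/\underline I_N]\leq C\sum_{j\geq0}e^{-\sqrt j}q_N(j+1)\leq CN^{H-1}.$$
Moreover, $\widehat m<j$ implies $\log\underline I_N\leq x+\sqrt x$ with $x=1+\log j$. Therefore
$$\sup_{b\in\Theta_s}\mathbb E_b\|\widehat b_N-b\|^2\leq CN^{H-1}+\sup_{x\geq1}x^{-2s}\,\mathbb P(\log\underline I_N\leq x+\sqrt x).\tag{17}$$

If $2s\geq\gamma$, the right-hand side is $O(N^{H-1})$ by Proposition 5.1, which matches (14). Truncating the series and covering a Euclidean ball gives $\log(e+\log\mathcal N(\varepsilon))=O(\varepsilon^{-1/s})$. So (15) holds when $2s>\gamma$.

If $2s<\gamma$, write $x=yN^H$ and multiply (17) by $N^{2sH}$. The expression under the supremum is at most $\min(Cy^{\gamma-2s},y^{-2s})$. By Proposition 5.4 and the continuity of the law of $B^*$, it converges to $y^{-2s}\mathbb P(2\upsilon B^*\leq y)$ uniformly on compact subsets of $(0,\infty)$. This proves the upper bound.

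For the lower bound, fix $0<y<y'$, and put $m:=\lfloor e^{y'N^H}\rfloor$ and $\varrho:=(1+\log m)^{-s}$. Let $\pi$ be uniform on the functions $\varrho m^{-1/2}\sum_{j\leq m}\pm\varphi_j$, which belong to $\Theta_s$. With constant information $e^{yN^H}$, the coordinates are independent, and each has signal-to-noise ratio $\varrho^2e^{yN^H}/m\to0$. So $r_\pi(e^{yN^H})\sim\varrho^2$. By Lemma 1,
$$R_N(\Theta_s)\geq(1-o(1))\,(y'N^H)^{-2s}\,\mathbb P(\log\overline I_N\leq yN^H).$$
Apply Proposition 5.4, let $y'\downarrow y$, and optimize over $y$. ∎

When $2s=\gamma$, a volume comparison shows that the integral (15) diverges, although the rate is still $N^{H-1}$. So the criterion of Theorem 6 cannot be replaced by (15). The exact constant in this borderline case is not determined here.

### 5.2 Example 2: a volatility with a trend

Let
$$\vartheta_H:=\tfrac12\inf\{\|h\|_{\mathcal H}^2:\ h(t)\geq t\text{ for all }t\in[0,1]\}.$$
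This constant is finite by (3), and at least $1/2$ because $h(1)\leq\|h\|_{\mathcal H}$. It is the decay rate of long busy periods in fractional Brownian storage (see Norros [14] and Mandjes et al. [9, 10]).

**Proposition 9.** *If $a>0$, then $\inf_NR_N(\Theta)>0$. If $a<0$, $H>1/2$, and $\log\mathcal N(\varepsilon)=O(\varepsilon^{-1/\beta})$ for some $\beta>0$, then*
$$\lim_{N\to\infty}\frac{\log R_N(\Theta)}{N^{2-2H}}=-\frac{a^2}{\upsilon^2}\,\vartheta_H.$$

*Proof.* As in (14), for each $y>0$ there is $c_y>0$ such that
$$R_N(\Theta)\geq c_y\,\mathbb P(\overline I_N\leq y).\tag{18}$$
If $a>0$, then $\sup_N\overline I_N<\infty$ almost surely, because $B_t/t\to0$. This proves the first claim.

Let $a<0$. Take $h$ admissible in the definition of $\vartheta_H$, and put $h_N(t):=|a|\upsilon^{-1}Nh(t/N)$. Then $\|h_N\|_{\mathcal H}=|a|\upsilon^{-1}N^{1-H}\|h\|_{\mathcal H}$. On the event $\{B_t-h_N(t)\geq-1+t^\kappa\text{ for all }t\leq N\}$, we have $\overline I_N\leq C$. By (6) and (9), this event has probability at least
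$$\exp\left(-\tfrac12\big(\|h_N\|_{\mathcal H}+C\sqrt{\log(2N)}\big)^2\right).$$
With (18), this gives the lower bound.

Conversely, fix $\delta>0$. Lemma 2, with $\mu$ uniform on an $e^{-\beta\delta N/(2\beta+1)}$-net, gives
$$R_N(\Theta)\leq O(e^{-2\beta\delta N/(2\beta+1)})+D^2\,\mathbb P(\underline I_N\leq e^{\delta N}).$$
Outside an event of probability at most $CNe^{-c\delta^2N^2}$, the process $\upsilon B$ oscillates by at most $\delta N/4$ on each interval $[k,k+1]$, $k<N$. In that case, for large $N$, the inequality $\underline I_N\leq e^{\delta N}$ implies $\upsilon B_t\geq|a|t-\delta N$ on $[0,N]$.

The process $(B_{Nt}/N)_{t\leq1}$ has the law of $N^{H-1}B$. By Schilder's theorem for Gaussian measures, it satisfies a large deviation principle with speed $N^{2-2H}=o(N)$ and a good rate function. Hence
$$\limsup_{N\to\infty}\frac{\log R_N(\Theta)}{N^{2-2H}}\leq-\tfrac12\inf\{\|h\|_{\mathcal H}^2:\ \upsilon h(t)\geq|a|t-\delta\text{ on }[0,1]\}.$$
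Letting $\delta\downarrow0$ concludes. ∎

Here again, the regularity of $b$ does not appear in the rate. When $a<0$ and $H\leq1/2$, the same upper bound shows that the risk decays exponentially in $N$, but we do not identify the exponent.

## References

[1] F. Aurzada and C. Baumgarten. Persistence of fractional Brownian motion with moving boundaries and applications. arXiv:1301.0424, 2013.

[2] F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[3] M. Bel Hadj Khlifa, Y. Mishura, K. Ralchenko and M. Zili. Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility. *Mod. Stoch. Theory Appl.* 3, 2016.

[4] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

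[5] F. Comte and V. Genon-Catalot. Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* 48, 2020.

[6] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[7] T. Funaki and H. Spohn. Motion by mean curvature from the Ginzburg–Landau ∇φ interface model. *Comm. Math. Phys.* 185, 1997.

[8] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.

[9] M. Mandjes, P. Mannersalo, I. Norros and M. van Uitert. Large deviations of infinite intersections of events in Gaussian processes. *Stochastic Process. Appl.* 116, 2006.

[10] M. Mandjes, I. Norros and P. Glynn. On convergence to stationarity of fractional Brownian storage. arXiv:0908.4472, 2009.

[11] N. Marie. Nonparametric estimation for i.i.d. paths of a martingale driven model with application to non-autonomous financial models. arXiv:2110.15637, 2021.

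[12] G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* 205, 97–111, 1999.

[13] C. Mönch. Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374, 2026.

[14] I. Norros. Busy periods of fractional Brownian storage: a large deviations approach. *Adv. Perform. Anal.* 2, 1999.

[15] C. J. Nuzman and H. V. Poor. Linear estimation of self-similar processes via Lamperti's transformation. *J. Appl. Probab.* 37, 2000.

[16] G. Oshanin, A. Rosso and G. Schehr. Anomalous fluctuations of currents in Sinai-type random chains with strongly correlated disorder. arXiv:1209.3313, 2012.

[17] *Sharp persistence asymptotics for fractional Brownian motion.* arXiv:2612.33510, 2026.

[18] M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159, 1987.

[19] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.
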